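# Optimal posterior contraction of mixing measures over Hellinger-equivalent kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contraction rates for a latent mixing measure are usually derived in two steps: a Hellinger rate for the mixture density is converted into a Wasserstein rate by an inverse bound. We prove a converse to this method. Consider a Hölder kernel on a compact space of finite metric dimension. Assume that it is bounded above and away from zero, and that its Kolmogorov widths have a decay exponent. Call two bounded kernels equivalent if they induce the same Hellinger distances between mixtures, up to a constant factor. We determine, up to a factor $n^{o(1)}$, the best $W_1$ contraction rate that a prior can guarantee over all mixing measures and all equivalent kernels. It is the two-step rate, and the Dirichlet process attains it. The lower bound also covers tempered posteriors and penalized, sieve and nonparametric maximum likelihood. For convolution on the $d$-torus with independent noise coordinates of orders $\beta_1\le\dots\le\beta_d$, the exponent in $W_r$ is $1/(2s+s/\beta_1)$, where $1\le r<s=\sum_i\beta_i$. An estimator based on tests attains $1/(2s+d)$. Unless the orders are equal, every prior is therefore polynomially suboptimal. Along a subsequence, this happens at a single equivalent kernel and a single mixing measure.

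## 1. Introduction

A mixture model describes a heterogeneous population by a probability measure $G$ on a space $\Theta$ of latent parameters. The observations have density $p_G(x)=\int f(x|\theta)\,dG(\theta)$, where the kernel $f$ is known. In clustering and deconvolution the object of interest is $G$. A Bayesian analysis places a prior on $G$, most often a Dirichlet process, and one would like to know how quickly the posterior finds the truth.

Nguyen [15] made this question tractable for infinite mixtures by measuring error in Wasserstein distance. His method has two ingredients. Entropy and prior mass give a rate $\varepsilon_n$ for the mixture density. The *Hellinger information* of the Wasserstein metric then tells how far apart two mixing measures can be when their densities are within $\varepsilon_n$.

Later work has sharpened both ingredients for particular kernels. Examples are Laplace mixtures [7, 18], mixtures with an unknown common scale [2], and local features of Gaussian mixtures [14]. Knapik and Salomond [10] developed the same scheme for general inverse problems. Other arguments give nearly parametric rates at a fixed, finitely supported truth [1]. These results leave open whether the two-step method loses anything in the worst case, and whether some other prior would do better than the Dirichlet process.

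The main contribution of this paper is an answer to both questions for a broad class of bounded kernels, which need not be convolutions. The two ingredients depend on a bounded kernel only through the Hellinger distances between its mixtures, and only up to constants. We show that if a prior must work for all kernels that share these distances, then the two-step rate is exact in polynomial order. The Dirichlet process attains it. No prior, temperature, penalty or sieve improves on it, even when chosen with knowledge of the distances and of the sample size. This rate can be polynomially slower than the minimax rate of every kernel in the class.

The closest precedent for the lower bound is the work of Robins and Ritov [17] and of Ritov, Bickel, Gamst and Kleijn [16]. The latter observe that a Bayes estimate confined to a bounded set is biased, and that in the white noise model a linear functional can be aligned with this bias. We borrow that idea. Here, however, the loss is fixed before the prior is chosen, and the bias is steered into it by a change of kernel that preserves the Hellinger geometry. Bias for particular priors is studied in [5]. The interplay between a loss and the geometry of an experiment is studied in [9].

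The paper is organized as follows. Section 2 introduces the two characteristics of a kernel that determine the rate, and evaluates them for convolutions. Section 3 states the upper bound for the Dirichlet process (Theorem 1) and the matching lower bound in $W_1$ for all priors (Theorem 2). Section 4 gives explicit rates for convolution mixtures, including rates in $W_2$. It also shows that the lower bound persists when neither the kernel nor the truth may change with $n$. Section 5 contains the remaining proofs.

### Notation

We write $\mathcal P$ for the Borel probability measures on a compact metric space $(\Theta,\rho)$, and $W_r$ for the Wasserstein distance of order $r\ge1$. The Hellinger distance is $h$. For a signed measure $u$ of total mass zero, $|u|$ is its total variation norm, and $\|u\|_W$ is the supremum of $\int\phi\,du$ over 1-Lipschitz $\phi$. Thus $W_1(G,G')=\|G-G'\|_W$, and $u$ is a difference of two probability measures exactly when $|u|\le2$. We abbreviate $\int z\,dG$ to $z(G)$ and $f(\cdot|\theta)$ to $f_\theta$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$.

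## 2. Wasserstein distances and the Hellinger geometry of a kernel

### 2.1. Definitions and assumptions

Let $f$ be a kernel with respect to a probability measure $\mu$, and let $\|\cdot\|$ be the norm of $L_2(\mu)$. Define the *modulus* and the *Kolmogorov widths* of $f$ by
$$
\omega_r(\varepsilon)=\sup\{W_r(G,G'):\|p_G-p_{G'}\|\le\varepsilon\},\qquad
D_k=\inf_{\dim E\le k}\ \sup_{\theta\in\Theta}\operatorname{dist}(f_\theta,E),
$$
where $E$ ranges over linear subspaces of $L_2(\mu)$. We write $\omega=\omega_1$. Scaling $G-G'$ shows that
$$
\omega(\lambda\varepsilon)\ge\lambda\,\omega(\varepsilon),\qquad 0<\lambda\le1. \tag{1}
$$

**Assumptions A.**

(A1) $\Theta$ has at least two points. It carries a probability measure $P_0$ that gives mass at least $c_0\delta^d$ to every ball of radius $\delta\le1$, for some $c_0,d>0$.

(A2) For some $B\ge1$ and $\alpha>0$, we have $1/B\le f\le B$ and $\|f_\theta-f_{\theta'}\|\le B\rho(\theta,\theta')^\alpha$.

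(A3) The limit $\gamma=\lim_{k\to\infty}\log(1/D_k)/\log k$ exists in $(0,\infty]$.

Assumption (A1) makes the covering numbers of $\Theta$ polynomial. The first part of (A2) holds for any family with bounded likelihood ratios, on taking $\mu$ to be one of its members. It implies $h(p_G,p_{G'})\asymp\|p_G-p_{G'}\|$, so $\omega_r$ is a uniform inverse of the Hellinger information of [15]. Assumption (A3) asks only that the limit exist, since its positivity follows from (A1) and (A2). Identifiability is not assumed. Put
$$
a=\frac{1+2\gamma}{4+4\gamma},\qquad\text{with } a=\tfrac12 \text{ if }\gamma=\infty .
$$

**Definition 1.** For $L\ge1$, let $\mathcal F_L$ consist of the kernels $g$, on any probability space, such that $1/L\le g\le L$ and the mixtures $q_G=\int g(\cdot|\theta)\,dG(\theta)$ satisfy
$$
L^{-1}h(p_G,p_{G'})\le h(q_G,q_{G'})\le L\,h(p_G,p_{G'})\qquad\text{for all }G,G'\in\mathcal P .
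$$
We call these kernels *equivalent* to $f$.

### 2.2. Approximation by finite mixtures

The widths control the number of atoms needed to approximate a mixture. Bounds of this type are familiar from the approximation of convex hulls [13].

**Lemma 1.** *Assume (A2). For every $G\in\mathcal P$, $k\ge1$ and $\delta>0$ there is $G'\in\mathcal P$ with at most $8(k+1)$ atoms such that $\|p_G-p_{G'}\|\le CD_k/\sqrt k+\delta$. The constant $C$ is absolute.*

### 2.3. Convolution kernels

**Assumptions B.** The space $\Theta$ is the torus $\mathbb R^d/\mathbb Z^d$, $\mu$ is uniform, and $f(x|\theta)=f(x-\theta)$ satisfies (A2). For some $\beta>1/2$ and $s>1$, the Fourier coefficients $\hat f(\ell)$, $\ell\in\mathbb Z^d$, satisfy the following conditions.

(B1) The $j$th largest of the numbers $|\hat f(\ell)|$ is $j^{-\beta+o(1)}$.

(B2) $\min_{0<|\ell|\le K}|\hat f(\ell)|\asymp K^{-s}$ for $K\ge1$.

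**Proposition 1.** *Assumptions B imply Assumptions A, with $P_0$ uniform and $a=\beta/(2\beta+1)$. Moreover, $\omega_r(\varepsilon)\asymp\varepsilon^{1/s}$ for $1\le r<s$ and $0<\varepsilon\le1$.*

## 3. Contraction of posterior distributions of mixing measures

Let $\mathbb E_{g,G_0}$ denote expectation when $X_1,\dots,X_n$ are i.i.d. with density $q_{G_0}$. The likelihood is always computed with the correct kernel $g$.

**Theorem 1.** *Under Assumptions A, let $\Pi$ be a Dirichlet process with base measure $P_0$ and any fixed concentration parameter. For all $L\ge1$, $r\ge1$ and $\eta>0$,*
$$
\sup_{g\in\mathcal F_L}\ \sup_{G_0\in\mathcal P}\ \mathbb E_{g,G_0}\,\Pi\big(W_r(G,G_0)>\omega_r(n^{-a+\eta})\,\big|\,X_1,\dots,X_n\big)\to0 .
$$

By (1), the radius for $r=1$ is at most $n^\eta\omega(n^{-a})$. The converse applies to a class of methods wider than Bayes' rule.

**Definition 2.** A *likelihood procedure* assigns to each $n$, kernel $g$ and sample a probability measure $Q_n$ on $\mathcal P$ in one of two ways.

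(i) $Q_n(dG)\propto\prod_{l\le n}q_G(X_l)^{\kappa_n}\,\Pi_n(dG)$, for a prior $\Pi_n$ and a number $\kappa_n>0$.

(ii) $Q_n$ is the point mass at a maximizer of $\sum_{l\le n}\log q_G(X_l)-\operatorname{pen}_n(G)$. Here $\operatorname{pen}_n:\mathcal P\to(-\infty,\infty]$ is not identically infinite. The maximizer is assumed to exist and is selected measurably in the data and the kernel.

The prior, the number $\kappa_n$ and the penalty are otherwise arbitrary. They may depend on $n$, $f$ and $L$, but they are the same for all $g\in\mathcal F_L$.

**Theorem 2.** *Under Assumptions A there is a constant $L_0$ such that, for every $L\ge L_0$, every likelihood procedure and every $\eta>0$,*
$$
\liminf_{n\to\infty}\ \sup_{g\in\mathcal F_L}\ \sup_{G_0\in\mathcal P}\ \mathbb E_{g,G_0}\,Q_n\big(W_1(G,G_0)>n^{-\eta}\omega(n^{-a})\big)\ge\frac1{50}.
$$

**Remark.** (i) Up to $n^{o(1)}$, the best $W_1$ rate that a prior can guarantee on $\mathcal F_L$ is thus $\omega(n^{-a})$. One Dirichlet process attains it simultaneously for all $f$ satisfying Assumptions A. Conditions on entropy, Kullback–Leibler prior mass, Hellinger continuity and Hellinger information pass from $f$ to all of $\mathcal F_L$ with a change of constants. Hence no theorem that uses only such conditions can give a better uniform exponent.

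(ii) The kernel that defeats a given procedure is in general different from $f$. Theorem 2 does not exclude a faster rate at $f$ itself. It concerns polynomial order, so it is uninformative when $\omega$ is logarithmic. It applies to $W_r$ because $W_r\ge W_1$, and is then sharp whenever $\omega_r$ and $\omega$ have the same polynomial order.

(iii) The proof uses only that $\|\cdot\|_W$ is a nonzero seminorm that is weakly continuous on $\{|u|\le2\}$. It therefore applies to the loss $|\phi(G)-\phi(G_0)|$ for any continuous nonconstant $\phi$. By (1), no likelihood procedure estimates $\phi(G_0)$ with an exponent better than $a$ uniformly on $\mathcal F_L$.

The mechanism behind Theorem 2 is as follows. Give the truth $k$ small features with random signs, each too weak to be detected on its own. No mixing measure chosen from the data can reliably reproduce them. Now alter the kernel so that moving $G$ in a poorly identified direction imitates all $k$ features at once. This changes Hellinger distances only by a constant factor. Yet the likelihood gains more from the imitation than it loses by making the move.

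The next lemma isolates this argument. Let $z_1,\dots,z_k,y,t$ be continuous functions from $\Theta$ to $[-1/4,1/4]$. Each observation carries a type, whose law does not depend on $\theta$. The type equals each $j\in\{1,\dots,k\}$ with probability $w$, equals $0$ with probability $w_0$, and is *residual* otherwise. An observation of type $0,\dots,k$ reports a sign. For $\sigma\in\{-1,1\}^k$ consider two kernels.

- Under $g^1$, a sign of type $j\ge1$ has mean $z_j(\theta)$, and a sign of type $0$ has mean $y(\theta)$.
- Under $g^0_\sigma$, the mean $z_j(\theta)$ is replaced by $z_j(\theta)+\sigma_jt(\theta)$.

On residual observations the two kernels have a common density, which does not depend on $\sigma$ and is bounded above and away from zero.

In experiment $\mathcal E_i(\sigma)$, $i\in\{0,1\}$, there are $n$ i.i.d. observations. Signs of type $j\ge1$ have true mean $b\sigma_j$, where $b>0$. Signs of type $0$ have true mean $y_i$. The law of a residual observation does not depend on $(i,\sigma)$. The procedure uses $g^1$ when $i=1$ and $g^0_\sigma$ when $i=0$, and we call its output $Q^i$. For $\tau,M>0$ and $\lambda\ge\max(|y_0|,|y_1|)$, put
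$$
\Omega_i=\{G:\ |t(G)-i\tau|\le\tau/M,\ |y(G)|\le\lambda\},\qquad N=nw,\qquad R=\mathbb E\sup_\theta\Big|\sum_{j\le k}\sigma_jz_j(\theta)\Big|,
$$
where $\sigma$ is uniformly distributed.

**Lemma 2.** *Let these objects depend on $n$ in such a way that $k\to\infty$, $N\ge k^c$ for some $c>0$, and*
$$
\sqrt N\Big(b+\frac Rk\Big)\log k\to0,\qquad Mb\sqrt N\to\infty,\qquad \frac\tau b\to0,\qquad \frac{nw_0\lambda^2}{\tau bkN}\to0. \tag{2}
$$
*Then the average of $\mathbb E\,Q^i(\Omega_i^c)$ over uniform $(i,\sigma)$ is at least $1/48-o(1)$. The $o(1)$ term depends neither on the procedure nor on the residual part.*

## 4. Examples

### 4.1. Convolution mixtures

**Theorem 3.** *Under Assumptions B, let $1\le r<s$ and $L\ge L_0$.*

*(a) In the sense of Theorems 1 and 2, the best $W_r$ rate of a likelihood procedure, uniformly over $g\in\mathcal F_L$ and $G_0\in\mathcal P$, is*
$$
n^{-1/(2s+s/\beta)+o(1)} .
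$$
*The Dirichlet process with uniform base measure attains it.*

*(b) For each $g\in\mathcal F_L$ there is an estimator whose $W_r$ error is $O_P\big((\log n/n)^{1/(2s+d)}\big)$, uniformly in $g$ and $G_0$.*

*Proof.* Part (a) follows from Theorems 1 and 2 and Proposition 1, since $a/s=1/(2s+s/\beta)$.

For (b), cover $\mathcal P$ by $W_r$-balls of radius $\delta$. By [15, Lemma 4(b)], $\exp(C\delta^{-d}\log(1/\delta))$ balls suffice. The balls are convex. If two centers are more than $3\delta$ apart, then by Proposition 1 the corresponding convex sets of densities $q_G$ are at Hellinger distance at least $c\delta^s$. The theorem of Birgé and Le Cam [4, 11] gives a test between them with both error probabilities at most $\exp(-c'n\delta^{2s})$.

Return the center of a ball that wins all its tests, if there is one. Take $\delta$ to be a large multiple of $(\log n/n)^{1/(2s+d)}$. A given ball containing $G_0$ then wins all its tests with probability tending to one. On that event every winner has its center within $4\delta$ of $G_0$. ∎

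**Example.** Let the noise have independent coordinates. Suppose that their densities are bounded above and away from zero, with Fourier coefficients of modulus $\asymp(1+|\ell|)^{-\beta_i}$. Assume $1/2<\beta_1\le\dots\le\beta_d$ and $s=\sum_i\beta_i>1$. Then (A2) and (B2) hold. The number of $\ell\in\mathbb Z^d$ with $\prod_i(1+|\ell_i|)^{\beta_i}\le x$ lies between constant multiples of $x^{1/\beta_1}$ and $x^{1/\beta_1}(\log x)^{d-1}$. Hence (B1) holds with $\beta=\beta_1$.

If all orders equal $\beta$, both exponents in Theorem 3 are $1/((2\beta+1)d)$. For comparison, the exponent obtained on $\mathbb R^d$ in [15, Theorem 6] is just below $2/((d+2)(4+(2\beta+1)d))$. If the orders differ, then $s/\beta_1>d$, and (a) is polynomially slower than (b). For instance, take one wrapped Laplace coordinate and one coordinate that is a sum of two such errors. The $W_2$ exponents are then $1/15$ in (a) and $1/14$ in (b).

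### 4.2. A fixed kernel and a fixed mixing measure

The unfavorable pair $(g,G_0)$ in Theorem 2 depends on $n$. For convolutions this dependence can be removed by passing to a subsequence. The kernel constructed below is equivalent to $f$, but is not itself a convolution.

**Theorem 4.** *Under Assumptions B there is $L_1$ with the following property. For every likelihood procedure there exist $g\in\mathcal F_{L_1}$ and $G_0$ with a continuous density such that, for all $\eta>0$,*
$$
\limsup_{n\to\infty}\ \mathbb E_{g,G_0}\,Q_n\big(W_1(G,G_0)>n^{-1/(2s+s/\beta)-\eta}\big)\ge\frac1{50}.
$$

*Proof.* Let $\phi$ range over the functions $\cos(2\pi\ell\cdot\theta)$ and $\sin(2\pi\ell\cdot\theta)$, with one $\ell$ from each pair $\pm\ell\ne0$. Round $|\hat f(\ell)|^2$ down to a power of two, and normalize to obtain probabilities $w_\phi$. Consider the kernel that draws $\phi$ with probability $w_\phi$ and reports it together with a sign of mean $\phi(\theta)/4$. The $L_2$ distance between two of its mixtures is the $\ell_2$ norm of the sequence
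$$
x_\phi=\sqrt{w_\phi}\,\big(\phi(G)-\phi(G')\big)/4 .
$$
By Parseval's identity, this kernel is equivalent to $f$. We modify it in stages.

*Step 1: one stage.* Fix $0<\zeta\le1/(4\beta+2)$ and $0<c\le1$, and let $n\to\infty$. Put $k'=n^{(1+\zeta)/(2\beta+1)}$. By (B1), the weights of ranks between $k'$ and $2k'$ take $O(\log n)$ distinct values. So there are $k=k'n^{o(1)}$ functions $\phi_1,\dots,\phi_k$ with a common weight $w=k^{-2\beta+o(1)}$.

Assumption (A2) gives $|\hat f(\ell)|\lesssim|\ell|^{-\alpha}$, so the frequencies of these functions are polynomially bounded in $k$. Hoeffding's inequality on a grid of polynomial size yields
$$
\mathbb E\sup_\theta\Big|\sum_j\sigma_j\phi_j(\theta)\Big|\lesssim\sqrt{k\log k}. \tag{3}
$$

Define $K$ by $K^{-2s}=wn^{-\zeta}$. By (B2) there is a cosine $\phi_0$ of frequency at most $K$ with weight $w_0\lesssim wn^{-\zeta}$. Set
$$
z_j=\phi_j/4,\qquad y=\phi_0/4,\qquad t=\chi\phi_0,\qquad \chi=\tfrac18\sqrt{w_0/(kw)} .
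$$
For given $(i,\sigma)$, the stage adds to the density of $G_0$ the term
$$
c\Big(i\phi_0+\frac1{\sqrt k\log k}\sum_j\sigma_j\phi_j\Big). \tag{4}
$$
When $i=0$, it also replaces $z_j$ by $z_j+\sigma_jt$ in the kernel.

This is experiment $\mathcal E_i(\sigma)$, with all other $\phi$ treated as residual. Its parameters are $b=c/(8\sqrt k\log k)$, $\tau=c\chi/2$ and $\lambda=1/4$. Take $M=n^\zeta$. We have $N=kn^{-\zeta+o(1)}$. Hence $b\sqrt N=n^{-\zeta/2+o(1)}$, and $\sqrt NR/k\le n^{-\zeta/2+o(1)}$ by (3). The last two ratios in (2) are $O(\sqrt{w_0/w}\,\log k)$. Thus Lemma 2 applies.

The function $\phi_0$ is $2\pi K$-Lipschitz. So $\Omega_i$ contains the $W_1$-ball about $G_0$ of radius $c/(4\pi KM)$, which is at least $n^{-a/s-3\zeta}$ for large $n$. By (3), conditioning $\sigma$ on $\sup_\theta|\sum_j\sigma_j\phi_j|\le\sqrt k\log k$ changes the average in Lemma 2 by $o(1)$. We impose this condition, which bounds (4) by $2c$.

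*Step 2: combining the stages.* At stage $m\ge1$ use $c=2^{-m-2}$ and $\zeta=\zeta_m\downarrow0$. Choose increasing sample sizes $n_m$ so large that the stage uses none of the functions $\phi$ used earlier, and that its average is at least $1/49$. Draw the pairs $(i,\sigma)$ independently across stages. Let $G_0$ have density one plus the sum of the terms (4). This density is continuous and positive. Let $g$ contain all the modifications.

A modification adds $\sigma_jx_{\phi_0}/(2\sqrt k)$ to $x_{\phi_j}$. The stages involve disjoint coordinates, so together they change the sequence $x$ by at most half its norm. Also $1/2\le g\le3/2$. Hence $g\in\mathcal F_{L_1}$ for a constant $L_1$.

Let $Y_m=\mathbb E_{g,G_0}Q_{n_m}\big(W_1(G,G_0)>n_m^{-a/s-3\zeta_m}\big)$, a function of the random choices. The other stages affect only the residual part of stage $m$. Conditioning on them gives $\mathbb EY_m\ge1/49$. The reverse Fatou lemma gives $\mathbb E\limsup_mY_m\ge1/49$, so some realization has the required property. ∎

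## 5. Proofs

### 5.1. Proofs of the lower bounds

**Proof of Lemma 2.** Take $\sigma$ uniform. Couple the two experiments so that they share $\sigma$ and all the data except the signs of type $0$. Couple those signs maximally. The expected number of disagreements is then at most $nw_0\lambda$.

Let $\mathcal D$ denote the data of both experiments. Let $\Lambda(G)$ be the log-likelihood in $\mathcal E_0$ minus the log-likelihood in $\mathcal E_1$, and put $\Gamma=\tau bkN$. By (2), $M\to\infty$. We may therefore assume that $\Omega_0$ and $\Omega_1$ are disjoint, and that $\tau/2\le t(G)\le2\tau$ on $\Omega_1$.

*Step 1: the data.* Let $N_j$ be the number of observations of type $j$, and let $\Delta_j$ be the sum of their signs. With probability tending to one,
$$
N/2\le N_j\le2N\ \text{ and }\ |\Delta_j|\le\sqrt N\log k\ \text{ for all }j,\qquad\text{and}\qquad \sum_j\Delta_j^2\ge kN/4. \tag{5}
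$$
The first two claims follow from the inequalities of Chernoff and Hoeffding, because $N\ge k^c$ and $b\sqrt N\to0$. For the third, condition on counts in $[N/2,2N]$. The $\Delta_j$ are then independent, with $\mathbb E\Delta_j^2\ge N_j$ and $\mathbb E\Delta_j^4\lesssim N^2$, so Chebyshev's inequality applies. The same moment bound gives $\sum_j|\Delta_j|=O_P(k\sqrt N)$.

Given $\mathcal D$, the $\sigma_j$ are independent with means
$$
m_j=\tanh(\Delta_j\operatorname{artanh}b).
$$
On the event (5), for large $n$,
$$
\max_j|m_j|\le2b\sqrt N\log k=o(1),\qquad \sum_jm_j\Delta_j\ge\frac b2\sum_j\Delta_j^2\ge\frac{bkN}8. \tag{6}
$$

We use the contraction inequality [12, Theorem 4.12]. For independent uniform signs $\xi_j$ and $C$-Lipschitz functions $\psi_j$ vanishing at zero, it gives
$$
\mathbb E\sup_G\Big|\sum_j\xi_j\psi_j(z_j(G))\Big|\le2CR .
$$
The function $\psi(z)=z/(1-z^2)$ is 2-Lipschitz on $[-1/4,1/4]$. Given the counts, the $\sigma_j$ are independent uniform signs. Given the counts and the $|\Delta_j|$, the same is true of the signs of the nonzero $m_j$. Therefore, by (2), (5) and (6),
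$$
\sup_G\Big|\sum_j\sigma_jN_j\psi(z_j(G))\Big|=O_P(NR)=o_P(k\sqrt N), \tag{7}
$$
$$
\sup_G\Big|\sum_jm_jN_j\psi(z_j(G))\Big|=O_P\big(bN^{3/2}R\log k\big)=o_P(bkN). \tag{8}
$$

*Step 2: expansion of $\Lambda$.* A sign $S$ of type $j\ge1$ contributes
$$
\log\Big(1+\frac{t(G)\sigma_jS}{1+Sz_j(G)}\Big)
$$
to $\Lambda(G)$. We have $S/(1+Sz)=(S-z)/(1-z^2)$, and $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$. On $\Omega_0\cup\Omega_1$, each disagreement of type $0$ contributes at most $3\lambda$ in absolute value. Uniformly on this set, it follows that
$$
\Lambda(G)=t(G)V(G)+O_P(kN\tau^2+nw_0\lambda^2)=t(G)V(G)+o_P(\Gamma), \tag{9}
$$
where
$$
V(G)=\sum_j\sigma_j\Big(\frac{\Delta_j}{1-z_j(G)^2}-N_j\psi(z_j(G))\Big).
$$
By (7), $\sup_G|V(G)|=O_P(k\sqrt N)$. Since $Mb\sqrt N\to\infty$,
$$
\sup_{G\in\Omega_0}\Lambda(G)\le O_P(\tau k\sqrt N/M)+o_P(\Gamma)=o_P(\Gamma). \tag{10}
$$

*Step 3: the gain on $\Omega_1$.* The kernel $g^1$ does not involve $\sigma$, so $Q^1$ is a function of $\mathcal D$. Let $\mathcal A$ be the event $\{Q^1(\Omega_1)\ge1/2\}$. On $\mathcal A$, let $\bar Q=Q^1(\cdot\,|\,\Omega_1)$. Then $\int tV\,d\bar Q=\sum_jc_j\sigma_j$, with coefficients $c_j$ determined by $\mathcal D$. Each $m_j\Delta_j$ is nonnegative. So (6) and (8) bound the conditional mean from below:
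$$
\sum_jc_jm_j\ge\frac\tau2\sum_jm_j\Delta_j-2\tau\sup_G\Big|\sum_jm_jN_j\psi(z_j(G))\Big|\ge\frac\Gamma{16}-o_P(\Gamma). \tag{11}
$$

Work conditionally on $\mathcal D$, within the event (5), and put $Y=\sum_jc_j(\sigma_j-m_j)$. The variable $\sigma_j-m_j$ has kurtosis $(1+3m_j^2)/(1-m_j^2)\le3$. Hence $\mathbb EY^4\le3(\mathbb EY^2)^2$, and Hölder's inequality gives $(\mathbb E|Y|)^2\ge\mathbb EY^2/3$. Since $\mathbb EY_+=\mathbb E|Y|/2$, the Cauchy–Schwarz inequality gives $\mathbb P(Y\ge0)\ge1/12$.

Combining this with (9)–(11), we obtain an event contained in $\mathcal A$, of probability at least $\mathbb P(\mathcal A)/12-o(1)$, on which
$$
\int\Lambda\,d\bar Q>\sup_{\Omega_0}\Lambda. \tag{12}
$$
None of the error terms involves the procedure or the residual data.

*Step 4: conclusion.* Suppose that $\mathcal A$ and (12) hold. In case (i) of Definition 2, $Q^0\propto e^{\kappa_n\Lambda}Q^1$. Since $Q^1(\Omega_1)\ge Q^1(\Omega_0)$, Jensen's inequality and (12) give $Q^0(\Omega_1)\ge Q^0(\Omega_0)$. In case (ii), $\bar Q$ is the point mass at the maximizer in $\mathcal E_1$. By (12), this point has a strictly larger criterion in $\mathcal E_0$ than any point of $\Omega_0$.

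In both cases $Q^0(\Omega_0)\le1/2$. Consequently
$$
\mathbb EQ^1(\Omega_1^c)+\mathbb EQ^0(\Omega_0^c)\ge\frac{1-\mathbb P(\mathcal A)}2+\frac{\mathbb P(\mathcal A)}{24}-o(1)\ge\frac1{24}-o(1).
$$
Dividing by two proves the lemma. ∎

**Proof of Theorem 2.** All signed measures below have total mass zero. Write $Au=\int f_\theta\,du(\theta)$. Sets of the form $\{|u|\le C\}$ are weakly compact, and $A$ and $\|\cdot\|_W$ are continuous on them. The extrema used below are therefore attained.

Fix $0<\zeta<1/2$. It suffices to prove the bound with radius $n^{-C\zeta}\omega(n^{-a})$, where $C$ is an absolute constant. We take $L_0\ge B$, so that $f\in\mathcal F_L$.

*Step 1: choice of scale.* Two mixtures of $f$ within $L_2$ distance $n^{-1/2-\zeta}$ have $n$-fold products at total variation distance $o(1)$. Apply this to a pair attaining the modulus. At one of the two measures, the expected mass of $Q_n$ outside radius $\omega(n^{-1/2-\zeta})/3$ is at least $1/2-o(1)$. In view of (1), this settles the case $\gamma=\infty$.

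Let $\gamma<\infty$, and define
$$
k=\big\lceil n^{(1+\zeta^2)/(2+2\gamma)}\big\rceil,\qquad M=n^{\zeta^2},\qquad D_*=\frac{D_{6k}^4}{13D_k^3},\qquad b_0=\frac{D_*}{\sqrt k\log k}.
$$
By (A3), $b_0=k^{-\gamma-1/2+o(1)}=n^{-a(1+\zeta^2)+o(1)}$.

Among the numbers $\varepsilon=b_0n^{-j\zeta}$ with $2\le j\le\lceil1/\zeta\rceil$, take the largest one satisfying
$$
\omega(\varepsilon n^{-\zeta})<\omega(\varepsilon)/M^2. \tag{13}
$$
If there is none, then (1) gives
$$
\omega(1/n)\ge M^{-2\lceil1/\zeta\rceil}\,\omega(b_0n^{-2\zeta})\ge n^{-C\zeta}\omega(n^{-a}),
$$
and the two-point bound suffices. We may thus restrict attention to those $n$ for which $\varepsilon$ exists. The same chain of inequalities shows that
$$
\delta:=\omega(\varepsilon)\ge n^{-C\zeta}\omega(n^{-a}). \tag{14}
$$

*Step 2: a poorly identified direction.* Choose $v_0$ with $|v_0|\le2$, $\|Av_0\|\le\varepsilon$ and $\|v_0\|_W=\delta$. Consider the symmetric convex sets
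$$
\mathcal U=\{u:|u|\le2,\ \|u\|_W\le\delta/2\},\qquad \mathcal U'=\{u:|u|\le2,\ \|u\|_W\le\delta/(4M)\}\subset\mathcal U .
$$
Let $v$ minimize $\|Av\|$ over $v_0+\mathcal U$. Then $|v|\le4$, $\|v\|_W\ge\delta/2$ and $\|Av\|\le\varepsilon$.

For $u\in\mathcal U'$, the measure $(v+Mu)/(2+M)$ has total variation at most 2. Its $W$-norm is at least $\delta/(8+4M)$, which exceeds $\delta/M^2$ for large $n$. By (13),
$$
\|A(v+Mu)\|\ge\varepsilon n^{-\zeta}\qquad\text{for all }u\in\mathcal U'.
$$
Let $e_*$ be the unit vector in the direction of the point of least norm in the convex set $A(v+M\mathcal U')$. Then $\langle e_*,A(v\pm Mu)\rangle\ge\varepsilon n^{-\zeta}$ for $u\in\mathcal U'$. Writing $\tau_*=\langle e_*,Av\rangle$, we obtain
$$
\varepsilon n^{-\zeta}\le\tau_*\le\varepsilon,\qquad |\langle e_*,Au\rangle|\le\tau_*/M\quad(u\in\mathcal U'). \tag{15}
$$

Put $e_0=Av/\|Av\|$. The minimality of $v$ gives $\langle e_0,A(v_0\pm u)\rangle\ge0$ for $u\in\mathcal U$. Hence
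$$
|\langle e_0,Au\rangle|\le\varepsilon\qquad(u\in\mathcal U). \tag{16}
$$

*Step 3: the weak features.* Let $E$ be a subspace of dimension at most $k+2$ that contains $e_0$ and $e_*$ and lies within $2D_k$ of every $f_\theta$. Choose $\theta_1,\dots,\theta_{4k}$ successively, so that each $f_{\theta_l}$ is at distance at least $D_{6k}$ from the span of $E$ and its predecessors.

Let $T:\mathbb R^{4k}\to E^\perp$ send $\xi$ to the projection of $\sum_l\xi_lf_{\theta_l}$ on $E^\perp$. By Gram–Schmidt, the product of the singular values of $T$ is at least $D_{6k}^{4k}$. The sum of their squares is at most $16kD_k^2$. By the arithmetic–geometric mean inequality, the product of the largest $3k$ is at most $(16D_k^2/3)^{3k/2}$. It follows that the $3k$th singular value is at least $D_*$.

Intersect the span of the top $3k$ right singular vectors with the constraints
$$
\sum_l\xi_l=0,\qquad \sum_l\xi_lf_{\theta_l}\perp E .
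$$
There are at most $k+3$ constraints, so the intersection contains a subspace $\mathcal S$ of dimension $k$. On $\mathcal S$ we have $T\xi=\sum_l\xi_lf_{\theta_l}$ and $\|T\xi\|\ge D_*\|\xi\|_2$. Put $H=T\mathcal S\subset E^\perp$.

Write $v/2=F_1-F_0$ with $F_0,F_1\in\mathcal P$, and let $\nu$ be uniform on the points $\theta_l$. Set
$$
\tilde f_\theta=f_\theta-p_{(F_0+\nu)/2}.
$$
Then $\|\tilde f_\theta\|\le B$, and the projection of $\tilde f_\theta$ on $H$ has norm at most $4D_k$. By (A1) and (A2), the set $\{\tilde f_\theta\}$ has a $D_k/k$-net of size polynomial in $k$. A uniform unit vector $e\in H$ satisfies $\mathbb P(\sqrt k|\langle e,x\rangle|>\vartheta\|x\|)\le2\exp(-\vartheta^2/2)$ for each $x\in H$ and $\vartheta>0$. A union bound for a random orthonormal basis therefore produces a basis $e_1,\dots,e_k$ of $H$ with
$$
\sup_{j,\theta}\sqrt k\,|\langle e_j,\tilde f_\theta\rangle|\lesssim D_k\sqrt{\log k}\to0. \tag{17}
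$$

Put $\bar e_\sigma=k^{-1/2}\sum_j\sigma_je_j$. Let $u_\sigma$ be the signed measure on the points $\theta_l$ whose weight vector lies in $\mathcal S$ and satisfies $Au_\sigma=b_0\bar e_\sigma$. The inverse of $T$ on $H$ has norm at most $1/D_*$. So each weight of $u_\sigma$ is a linear form in $\sigma$ whose coefficient vector has norm at most
$$
\frac{b_0}{\sqrt kD_*}=\frac1{k\log k}.
$$
By Hoeffding's inequality, all weights are at most $1/(4k)$ in absolute value, except for a fraction $o(1)$ of the vectors $\sigma$. For the remaining $\sigma$,
$$
G_{i,\sigma}=\tfrac12(F_i+\nu+u_\sigma),\qquad i=0,1,
$$
are probability measures. They satisfy
$$
\int\tilde f_\theta\,dG_{i,\sigma}(\theta)=\frac i4Av+\frac{b_0}2\bar e_\sigma. \tag{18}
$$

*Step 4: the kernels.* Put $c=1/(4B)$. In the setting of Lemma 2 take $w_0=1/3$, $w=1/(3k)$ and
$$
y(\theta)=c\langle e_0,\tilde f_\theta\rangle,\qquad t(\theta)=\frac c2\langle e_*,\tilde f_\theta\rangle,\qquad z_j(\theta)=c\sqrt k\,\langle e_j,\tilde f_\theta\rangle .
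$$
By (17), all these functions are bounded by $1/4$ for large $n$.

The residual observations must carry the remaining directions. Let $P$ be the projection on the orthogonal complement of $e_0,e_1,\dots,e_k$. Let $Z$ be a centered Gaussian process on $\Theta$ with covariance $\langle P\tilde f_\theta,P\tilde f_{\theta'}\rangle$. By (A1), (A2) and Dudley's entropy bound [12, Chapter 11], $Z$ has a continuous version with $\mathbb P(\|Z\|_\infty>C_1)\le1/12$. Here $C_1$ does not depend on $n$ or $\zeta$. A residual observation consists of a draw of $Z$ and a sign with conditional mean
$$
Z(\theta)\,\mathbf 1\{\|Z\|_\infty\le C_1\}/(2C_1).
$$
The variable $\int Z\,du$ is normal with variance $\|PAu\|^2$. The Cauchy–Schwarz inequality therefore gives
$$
\tfrac12\|PAu\|^2\le\mathbb E\Big[\Big(\int Z\,du\Big)^2\mathbf 1\{\|Z\|_\infty\le C_1\}\Big]\le\|PAu\|^2. \tag{19}
$$

As reference measure take the law under which all signs are fair. The kernels $g^1$ and $g^0_\sigma$ then have values in $[1/2,3/2]$. Let $x=p_G-p_{G'}$. By (19), the squared $L_2$ distance between the corresponding mixtures of $g^0_\sigma$ is comparable to
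$$
\langle e_0,x\rangle^2+\sum_{j=1}^k\Big(\langle e_j,x\rangle+\frac{\sigma_j\langle e_*,x\rangle}{2\sqrt k}\Big)^2+\|Px\|^2=\Big\|x+\frac12\langle e_*,x\rangle\bar e_\sigma\Big\|^2 .
$$
The right side lies between $\|x\|^2/4$ and $9\|x\|^2/4$. For $g^1$ the corresponding expression is $\|x\|^2$. All these kernels thus belong to $\mathcal F_{L_0}$, for an $L_0$ determined by the constants in (A1) and (A2).

*Step 5: application of Lemma 2.* Recall that $e_0,e_*\perp H$. By (18),
$$
z_j(G_{i,\sigma})=b\sigma_j,\qquad t(G_{i,\sigma})=i\tau,\qquad y(G_{i,\sigma})=ic\|Av\|/4,
$$
where $b=cb_0/2$ and $\tau=c\tau_*/8$. Also $P$ annihilates the right side of (18), so $Z(G_{i,\sigma})=0$ almost surely. Hence the pairs $(g^0_\sigma,G_{0,\sigma})$ and $(g^1,G_{1,\sigma})$ generate the experiments $\mathcal E_0(\sigma)$ and $\mathcal E_1(\sigma)$.

Apply the lemma with $\lambda=2c\varepsilon$ and with $M/4$ in place of $M$. By (15) and (16), $\Omega_i$ contains the $W_1$-ball of radius $\delta/(4M)$ about $G_{i,\sigma}$.

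It remains to check the hypotheses. The number $N=n/(3k)$ exceeds a positive power of $k$. Hoeffding's inequality on the net from Step 3 gives $R\lesssim D_k\sqrt{k\log k}$. Since $\sqrt n\,k^{-1-\gamma}\asymp n^{-\zeta^2/2}$,
$$
b\sqrt N=n^{-\zeta^2/2+o(1)},\qquad \sqrt NR/k\le n^{-\zeta^2/2+o(1)} .
$$
This proves the first two conditions in (2). For the last two, use $\varepsilon\le b_0n^{-2\zeta}$ and (15):
$$
\frac\tau b\lesssim n^{-2\zeta},\qquad \frac{nw_0\lambda^2}{\tau bkN}\lesssim\frac{\varepsilon^2}{\tau_*b_0}\le n^{-\zeta}.
$$

Discarding the exceptional $\sigma$ changes the average in Lemma 2 by $o(1)$. So for some admissible $(i,\sigma)$, the expected mass of $Q_n$ outside radius $\delta/(4M)$ is at least $1/48-o(1)$. Together with (14), this proves the theorem. ∎

### 5.2. Proof of the upper bound

**Proof of Theorem 1.** For densities in $[1/L,L]$, the squared Hellinger distance is comparable to the squared $L_2$ distance. The Kullback–Leibler divergence and the second moment of the log-likelihood ratio are bounded by multiples of it. Theorem 2.1 of Ghosal, Ghosh and van der Vaart [8] therefore has the following consequence. Suppose that $\varepsilon_n\to0$, $n\varepsilon_n^2\to\infty$, and:

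- the set $\{p_G\}$ has an $\varepsilon_n$-net in $L_2$ of size at most $e^{n\varepsilon_n^2}$;
- $\Pi(\|p_G-p_{G_0}\|\le\varepsilon_n)\ge e^{-n\varepsilon_n^2}$ for every $G_0$.

Then, for every $g\in\mathcal F_L$, the expected posterior mass of $\{\|p_G-p_{G_0}\|>C\varepsilon_n\}$ tends to zero. The bounds in the proof of that theorem depend only on $B$, $L$ and $n\varepsilon_n^2$, so the convergence is uniform.

We may assume $\eta<1/4$. Take $\varepsilon_n=n^{-a+3\eta/4}$ and $k=\lceil n^{1-2a+\eta}\rceil$. Then $k\log n=o(n\varepsilon_n^2)$, and (A3) gives $D_k/\sqrt k=o(\varepsilon_n)$.

Put $\delta=n^{-\max(2,1/\alpha)}$, and partition $\Theta$ into the Voronoi cells of a maximal $\delta$-separated set. By (A1) there are polynomially many cells, each of $P_0$-mass $\gtrsim\delta^d$. By Lemma 1 and (A2), every $p_G$ is within $o(\varepsilon_n)$ of a mixture supported on at most $8(k+1)$ cell centers. Discretizing the weights at scale $\delta$ gives a net of size $e^{O(k\log n)}$. This proves the first condition.

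For the second, let $\pi_l$ be the weights of the sparse approximation to $G_0$. Consider its cells, together with the union of the other cells, to which we assign the weight zero. Under $\Pi$, the masses of these sets are normalized independent gamma variables. Their shape parameters are bounded above, and are $\gtrsim\delta^d$. Each gamma variable thus falls in $[\pi_l,\pi_l+\delta]$ with probability at least $n^{-C}$. When all of them do, the normalized masses are within $O(k\delta)$ of the $\pi_l$ in $\ell_1$. Then $\|p_G-p_{G_0}\|=o(\varepsilon_n)$. This event has probability at least $e^{-O(k\log n)}$, which proves the second condition.

Finally, $C\varepsilon_n\le n^{-a+\eta}$ for large $n$, and the theorem follows from the definition of $\omega_r$. ∎

### 5.3. Proofs of the auxiliary results

**Proof of Lemma 1.** We use a vertex argument in the manner of Beck and Fiala [3]. At the cost of an error $\delta$, assume that $G$ has finitely many atoms. Let $E$ be a subspace of dimension at most $k$ within $2D_k$ of every $f_\theta$.

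Suppose that $G$ has $m>8(k+1)$ atoms. Let $\theta_l$, $l\le m'=\lceil m/2\rceil$, be the lightest ones. Their weights satisfy $\pi_l\le2/m$. Let $Tx$ be the projection of $\sum_lx_l\pi_lf_{\theta_l}$ on $E^\perp$. The squared Hilbert–Schmidt norm of $T$ is at most $16m'D_k^2/m^2$. On the orthogonal complement of its top $\lfloor m'/4\rfloor$ right singular vectors, $T$ therefore has norm at most $8D_k/m$.

Restrict $x\in[-1,1]^{m'}$ to this complement. Require also that $\sum_lx_l\pi_l=0$ and $\sum_lx_l\pi_lf_{\theta_l}\perp E$. Altogether there are at most $m'/2$ homogeneous linear constraints. A vertex of the resulting polytope has at least $m'/2$ coordinates equal to $\pm1$. After changing the sign of $x$ if necessary, at least $m/8$ coordinates equal $-1$.

Replacing $\pi_l$ by $(1+x_l)\pi_l$ gives a probability measure with at most $7m/8$ atoms. It moves the density by $\|Tx\|\le8D_k/\sqrt m$. Repeat until at most $8(k+1)$ atoms remain. The errors are dominated by a geometric series with sum $CD_k/\sqrt k$. ∎

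**Proof of Proposition 1.** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the numbers $|\hat f(\ell)|^2$ in decreasing order. They are the eigenvalues of $\int f_\theta\otimes f_\theta\,d\theta$. Averaging over $\theta$ gives $D_k^2\ge\sum_{j>k}\lambda_j$. Projecting on the leading pairs of sines and cosines gives $D_k^2\le\sum_{j\ge k}\lambda_j$. By (B1), $\gamma=\beta-1/2$, and so $a=\beta/(2\beta+1)$.

For the lower bound on $\omega_r$, use (B2) to choose $\ell$ with $0<|\ell|\lesssim\varepsilon^{-1/s}$ and $|\hat f(\ell)|\le\varepsilon$. The densities $1$ and $1+\cos(2\pi\ell\cdot\theta)$ give mixtures within distance $\varepsilon$. Testing against the cosine shows that their $W_1$ distance is $\gtrsim1/|\ell|$.

For the upper bound we use a smoothed form of the dyadic coupling in [6]. Let $U_1,U_2,\dots$ be independent and uniform on $[-1,1]^d$. Let $\nu_j$ be the law on the torus of $\sum_{l>j}2^{-l}U_l$, and put $u_j=(G-G')*\nu_j$. Since $\nu_0$ is uniform, $u_0=0$.

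Perturb $\theta\sim G$ and $\theta'\sim G'$ by noise with law $\nu_J$. Couple the common part of the two resulting laws so that the perturbed points coincide. The uncoupled parts are the positive and negative parts of $u_J$. Perturb these by $2^{-J}U_J$, so that their difference becomes $u_{J-1}$, and again couple the common part. Continue down to level zero, where nothing remains.

A pair coupled at level $j$ has $\rho(\theta,\theta')\lesssim2^{-j}$. For $j<J$, the mass coupled at that level is at most $|u_{j+1}|$. Hence
$$
W_r^r(G,G')\lesssim2^{-Jr}+\sum_{j=1}^J2^{-jr}|u_j| .
$$
We have $\hat\nu_j(\ell)=\Phi(2^{-j}\ell)$, where $\Phi$ decays faster than every power. Also $|\hat f(\ell)|\gtrsim|\ell|^{-s}$ by (B2). Parseval's identity then gives
$$
|u_j|\le\|u_j\|\lesssim2^{js}\|p_G-p_{G'}\| .
$$
If $r<s$ and $\|p_G-p_{G'}\|\le\varepsilon$, we conclude that $W_r^r(G,G')\lesssim2^{-Jr}+2^{J(s-r)}\varepsilon$. The choice $2^{-J}\asymp\varepsilon^{1/s}$ completes the proof. ∎
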